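\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mms}{\mathit{mms}}

\begin{document}
\title[Maximin Share Allocations When Few Agents Dissent]{Maximin Share Allocations on Cycles and Other Graphs When Few Agents Dissent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that indivisible goods are the nodes of a connected graph, and that each of $n$ agents with additive utilities must receive a connected bundle. If all agents but one have the same utility function, each can be given her maximin share. Lonc and Truszczynski showed that this fails on cycles once two agents dissent. We ask how much is lost when $k$ agents dissent in arbitrary ways. For cycles and $2\le k\le n/2$ we prove that the best possible guarantee is exactly $q/(q+1)$ of the maximin share, where $q=\lceil n/(k-1)\rceil$. It can be achieved in polynomial time, with the $n-k$ identical agents keeping their full shares. We then show that, for small $k/n$, no graph is much worse than a cycle. For $k=2$ and $n\ge4$, the best guarantee over all connected graphs is exactly $n/(n+1)$. For $k\ge2$ and $k/n\to0$, the worst-case loss is $(1+o(1))(k-1)/n$ over graphs with no induced $K_{1,4}$, and at most $2+o(1)$ times as large over all connected graphs.
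\end{abstract}

\maketitle

\section{Introduction}

The maximin share, proposed by Budish \cite{Bu}, is a standard benchmark for dividing indivisible goods. It is the value an agent can secure if she splits the goods into as many bundles as there are agents and receives the worst one. Procaccia and Wang \cite{PW} discovered that agents with additive utilities cannot always be given their maximin shares simultaneously. One therefore looks for the largest fraction of the share that can be promised to everybody.

Bouveret \emph{et al.} \cite{BC} introduced the version of the problem in which goods are the nodes of a graph and bundles must be connected. They proved that full shares can be guaranteed on trees, but not on cycles. Lonc and Truszczynski \cite{LT} showed that on cycles one can guarantee the fraction $(\sqrt5-1)/2$ in general, and $3/4$ if the agents are of at most three types. They showed that $3/4$ cannot be improved even for two types, and conjectured that it can always be achieved. Later, Lonc \cite{Lo} obtained the fraction $1/(d-1)$ for graphs with no induced star $K_{1,d}$, where $d\ge3$. Bla\v{z}ej \emph{et al.} \cite{BD} obtained constant fractions for several other classes, among them cacti, and asked whether some positive constant works for all graphs.

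Our starting point is a contrast within \cite{LT}.\footnote{We refer to statements and figures of \cite{LT} by their numbers in the arXiv version of May 2019.} On any graph, full shares can be guaranteed if all agents but one are identical \cite[Proposition 2.1]{LT}; Hummel and Igarashi \cite{HI} combined this guarantee with a local fairness condition. On a cycle, two exceptional agents already make full shares impossible \cite[Figure 3]{LT}. Feige, Sapir and Tauber \cite{FST} found the same phenomenon without connectivity constraints, with a loss of order $1/n^4$ for $n$ agents. This leaves open whether a few exceptional agents can force a substantial loss. The guarantees listed above do not answer the question, as they stay bounded away from 1 however large the group of identical agents is.

We consider $n$ agents of whom $n-k$, the \emph{majority}, have the same utility function. The other $k$ agents, the \emph{dissenters}, are arbitrary and may all differ from each other. We obtain the following results.

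\smallskip\noindent
1. For cycles and $2\le k\le n/2$, the best guarantee is exactly
\[
\frac{q}{q+1},\qquad\text{where } q=\left\lceil\frac{n}{k-1}\right\rceil .
\]
The instances showing that no more is possible have two types of agents and $2n$ goods. They form a family that contains the examples in Figures 3 and 5 of \cite{LT}. The matching allocation can be found in polynomial time, and it gives the majority their full shares. In particular, we determine the best guarantee on cycles for two types of any given sizes. We also confirm the $3/4$ conjecture whenever at least $(n-1)/2$ agents are of one type.

\smallskip\noindent
2. On every connected graph, if $2\le k\le(n+5)/3$, the majority can receive their full shares while each dissenter receives $(n-k+2)/(n+k-1)$ of hers. For $k=2$ this fraction is $n/(n+1)$. So, for $n\ge4$, the example in Figure 3 of \cite{LT} is a worst instance with two dissenters among \emph{all} graphs. For larger $k$, our upper and lower bounds on the loss differ by a factor of at most $2+o(1)$ as $k/n\to0$.

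\smallskip\noindent
3. On connected graphs with no induced $K_{1,4}$, if $2\le k\le n/2$, each dissenter need lose at most the fraction $(k-1)/(n-k+1)$ of her share, and the majority nothing. This class includes cycles, complete graphs, line graphs and graphs of maximum degree three. Our examples show that the bound is asymptotically best possible for the class as $k/n\to0$.

\smallskip
Several ideas come from earlier work. The normalization of utilities and the use of shortest acceptable prefixes are taken from \cite{LT}. Examples on a cycle that leave only two candidate splits go back to \cite{BC}. That a suitably minimal bundle is worth less than twice the threshold is a familiar device, used for graphical cakes by Bei and Suksompong \cite{BS}. The extremal choice in Section \ref{sec:graphs} is in the spirit of Gy\H{o}ri's proof of the Gy\H{o}ri--Lov\'asz theorem \cite{Gy}.

\section{Definitions and Basic Observations}\label{sec:def}

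We follow the terminology of \cite{LT}. The goods are the $m$ nodes of a connected graph $G$. A \emph{bundle} is a set of goods that is empty or induces a connected subgraph. An \emph{$n$-split} is a sequence of $n$ pairwise disjoint bundles covering all goods. It becomes an \emph{allocation} when its bundles are handed to the $n$ agents, one to each. Agent $j$ has a non-negative additive utility function $u_j$, and her \emph{maximin share} is
\[
\mms(j)=\max_{P_1,\ldots,P_n}\ \min_i u_j(P_i),
\]
where the maximum is over all $n$-splits. A split attaining it is an \emph{mms-split} for $j$. An allocation is \emph{$c$-sufficient} if each agent $j$ values her bundle at $c\cdot\mms(j)$ or more.

Agents with the same utility function are of the same \emph{type}. An \emph{$(n,k)$-instance}, where $k\le n$, has $n-k$ \emph{majority agents} of one type and $k$ \emph{dissenters} with arbitrary utility functions. An allocation is \emph{$(1,c)$-sufficient} if every majority agent receives at least her maximin share, and every dissenter at least $c$ times hers. For a class $\mathcal G$ of connected graphs, $\gamma_{\mathcal G}(n,k)$ denotes the supremum of those $c\le1$ for which every $(n,k)$-instance on a graph in $\mathcal G$ has a $c$-sufficient allocation. We call $1-\gamma_{\mathcal G}(n,k)$ the \emph{loss}.

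If $m<n$, all maximin shares are 0 and any allocation will do. So we assume $m\ge n$. We fix a split $A_1,\ldots,A_n$ into non-empty bundles, each worth at least the maximin share to the majority agents. If that share is positive, any of their mms-splits has this property. Otherwise, we obtain such a split by deleting $n-1$ edges from a spanning tree.

We call a dissenter \emph{regular} if there is an $n$-split in which every bundle is worth exactly 1 to her. We fix one such split and call its bundles her \emph{parts}. A regular agent values all goods together at $n$, values each single good at no more than 1, and has maximin share 1. The next lemma is a variant of \cite[Proposition 2.3]{LT}.

\begin{lemma}\label{lem:regular}
For every dissenter $j$ there is a regular utility function $u'_j$ such that $u_j(S)\ge\mms(j)\,u'_j(S)$ for every set $S$ of goods.
\end{lemma}

\begin{proof}
If $\mms(j)>0$, take an mms-split for $j$. For each of its bundles $B$ and each $v\in B$, set $u'_j(v)=u_j(v)/u_j(B)$. The inequality holds because $u_j(B)\ge\mms(j)$. If $\mms(j)=0$, set $u'_j(v)=1/|A_i|$ for $v\in A_i$.
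\end{proof}

Thus, when proving that $(1,c)$-sufficient allocations exist, \emph{we may and do assume that all dissenters are regular}.

Let $0<c<1$. An \emph{arrangement} consists of $n$ pairwise disjoint non-empty bundles, each of which is labeled in one of two ways:
\begin{itemize}
\item a \emph{reserved} bundle contains one of the sets $A_1,\ldots,A_n$;
\item an \emph{assigned} bundle is held by a dissenter who values it at $c$ or more, and no dissenter holds two bundles.
\end{itemize}
The number of assigned bundles is the \emph{order} of the arrangement. Goods outside all $n$ bundles are \emph{free}, and dissenters without a bundle are \emph{waiting}. The split $A_1,\ldots,A_n$ is an arrangement of order 0.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If there is an arrangement of order $k$, then there is a $(1,c)$-sufficient allocation.
\item[(ii)] If a waiting dissenter values a reserved bundle, or a bundle of free goods, at $c$ or more, then there is an arrangement of larger order.
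\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give the $n-k$ reserved bundles to the majority agents. As $G$ is connected, the free goods can be attached to neighboring bundles one at a time.

(ii) Assign the bundle in question to that dissenter. If it consists of free goods, also discard one reserved bundle. There is one, because the order is smaller than $k\le n$.
\end{proof}

We will often use one more operation. Suppose that a waiting dissenter $j$ values a bundle $Q$ at $c$ or more, and that $Q$ is contained in an assigned bundle $S$. Then $j$ can \emph{take $Q$ over}: we replace $S$ by $Q$ and assign $Q$ to $j$. The former holder of $S$ becomes waiting, the goods of $S\setminus Q$ become free, and the order does not change.

\section{Few Dissenters on a Cycle}\label{sec:cycle}

We first give the guarantee and then show that it is best possible.

\begin{theorem}\label{thm:cycle}
Let $k\ge2$ and $q\ge3$ be integers, and let $n>(q-1)(k-1)$. Every $(n,k)$-instance on a cycle has a $\bigl(1,\frac{q}{q+1}\bigr)$-sufficient allocation. For rational utilities, one can be found in polynomial time.
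\end{theorem}

\begin{proof}
Let $\delta=1/(q+1)$ and $c=q\delta=1-\delta$. Note that $n\ge3$. We use only arrangements without free goods. Their bundles are arcs of the cycle, which we list clockwise as $P_1,\ldots,P_n$, with indices taken modulo $n$.

We start from $A_1,\ldots,A_n$. While the order is smaller than $k$, we choose a waiting dissenter $j$ and perform one of the following moves.
\begin{enumerate}
\item[(M1)] If $j$ values a reserved bundle at $c$ or more, it is assigned to her.
\item[(M2)] If $P_i$ is assigned and is worth at least $c$ to $j$ without its last good, then $j$ takes this shorter arc over. The last good is added to $P_{i+1}$.
\item[(M3)] If $P_i$ is assigned, $P_{i-1}$ is reserved, and $P_i$ is worth at least $c$ to $j$ without its first good, then $j$ takes this shorter arc over. The first good is added to $P_{i-1}$.
\end{enumerate}
Each move yields an arrangement without free goods.

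To bound the number of moves, let $h_i$ be the least $h\ge0$ such that $P_{i+h}$ is reserved, and let $\Phi=\sum_{i=1}^n h_i|P_i|$. This is an integer between 0 and $nm$. Moves (M2) and (M3) do not change the numbers $h_i$, and each transfers a good to a bundle with a smaller $h_i$. So they decrease $\Phi$. Move (M1) increases the order. Hence there are at most $k(nm+1)$ moves.

By Lemma \ref{lem:basic}(i), it is enough to show that some move is always available. Suppose that none is available to a waiting dissenter $j$ in an arrangement of order $r\le k-1$. We write $u$ for $u_j$.

Number the goods clockwise, beginning with the first good of one of the parts of $j$, and extend the numbering periodically to a sequence $(v_t)_{t\in\mathbb Z}$. Define $F:\mathbb Z\to\mathbb R$ by $F(0)=0$ and $F(t)-F(t-1)=u(v_t)$. The function $F$ is non-decreasing. Since each part of $j$ is worth 1, it attains every integer value. Consequently, for all integers $t$ and $z$,
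\begin{equation}\label{eq:jump}
F(t-1)<z\quad\text{implies}\quad F(t)\le z .
\end{equation}
Choose an increasing sequence of integers $(t_i)_{i\in\mathbb Z}$ with $t_{i+n}=t_i+m$ such that $P_i$ consists of the goods $v_t$ with $t_{i-1}<t\le t_i$. Put
\[
x_i=F(t_i)\qquad\text{and}\qquad g_i=\lceil x_i+c\rceil .
\]
Then $x_i-x_{i-1}=u(P_i)$ and $g_{i+n}=g_i+n$.

We claim that
\begin{equation}\label{eq:step}
x_i\le g_{i-1}\quad\text{for every } i.
\end{equation}
If $P_i$ is reserved, then $x_i<x_{i-1}+c\le g_{i-1}$, because (M1) is unavailable. If $P_i$ is assigned, then $F(t_i-1)<x_{i-1}+c\le g_{i-1}$, because (M2) is unavailable, and \eqref{eq:jump} gives the claim.

By \eqref{eq:step}, $g_i\le\lceil g_{i-1}+c\rceil=g_{i-1}+1$. Since $g_n=g_0+n$, it follows that $g_i=g_{i-1}+1$ for every $i$. Let $d_i=g_i-1-x_i$. From \eqref{eq:step} and the definition of $g_i$ we obtain
\begin{equation}\label{eq:range}
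0\le d_i<c=q\delta .
\end{equation}
Moreover, $d_i-d_{i-1}=1-u(P_i)$, and so
\begin{equation}\label{eq:reserved}
d_i>d_{i-1}+\delta\quad\text{if $P_i$ is reserved.}
\end{equation}
Next, we show that
\begin{equation}\label{eq:first}
d_i>\delta\quad\text{if $P_i$ is assigned and $P_{i-1}$ is reserved.}
\end{equation}
In this case $d_{i-1}>0$, by \eqref{eq:range} and \eqref{eq:reserved}. That is, $x_{i-1}<g_{i-1}-1=g_i-2$. By \eqref{eq:jump}, $F(t_{i-1}+1)\le g_i-2$. As (M3) is unavailable, $P_i$ without its first good is worth less than $c$. Therefore $x_i<g_i-2+c$, which is \eqref{eq:first}.

The sequence $(d_i)$ is periodic, so by \eqref{eq:reserved} not all bundles are reserved. Not all are assigned either, as $r<n$. Consider a maximal run of $\ell$ consecutive assigned bundles. Let $P_a$ be its last bundle, and let $P_{a+1},\ldots,P_{a+L}$ be the maximal run of reserved bundles that follows it. By \eqref{eq:range} and \eqref{eq:reserved},
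\[
q\delta>d_{a+L}>d_a+L\delta .
\]
Thus $L\le q-1$. If $\ell=1$, then $d_a>\delta$ by \eqref{eq:first}, and so $L\le q-2$. If $\ell\ge2$, then $L\le q-1\le2(q-2)$, since $q\ge3$. In both cases $L\le(q-2)\ell$. Adding these inequalities over all runs gives $n-r\le(q-2)r$. Hence $n\le(q-1)(k-1)$, a contradiction.

Finally, mms-splits on a cycle can be computed in polynomial time \cite[Theorem 3.6]{LT}. The same is then true of the functions in Lemma \ref{lem:regular} and of the sequence of moves.
\end{proof}

The next theorem shows that two types of agents suffice to reach this bound.

\begin{theorem}\label{thm:example}
Let $2\le k\le n/2$ and $q=\lceil n/(k-1)\rceil$. On the cycle with $2n$ goods there is an instance with $n-k$ agents of one type and $k$ agents of another type that has no $c$-sufficient allocation for any $c>q/(q+1)$.
\end{theorem}

\begin{proof}
Let $v_1,\ldots,v_{2n}$ be the consecutive goods, with indices taken modulo $2n$. For $i=1,\ldots,n$, let $y_i$ be the number in $\{1,\ldots,q\}$ that is congruent to $i$ modulo $q$. The majority agents have the utility function $u$ given by
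\[
u(v_{2i-1})=q+1-y_i,\qquad u(v_{2i})=y_i .
\]
The dissenters have the shifted function $u'(v_{t+1})=u(v_t)$. Figure \ref{fig:example} shows an example.

There are exactly two splits of the cycle into pairs of consecutive goods. The split $\Pi$ consists of the pairs $\{v_{2i-1},v_{2i}\}$, and the split $\Pi'$ of the pairs $\{v_{2i},v_{2i+1}\}$. Every pair of $\Pi$ is worth $q+1$ under $u$, and every pair of $\Pi'$ is worth $q+1$ under $u'$. So all maximin shares equal $q+1$.

If $1\le i<n$ and $q$ does not divide $i$, then $y_{i+1}=y_i+1$, and so $u(\{v_{2i},v_{2i+1}\})=q$. The number of remaining indices $i\in\{1,\ldots,n\}$ is $\lceil n/q\rceil\le k-1$. Thus at most $k-1$ pairs of $\Pi'$ are worth more than $q$ under $u$. Shifting by one good, we see that at most $k-1$ pairs of $\Pi$ are worth more than $q$ under $u'$.

Suppose that some allocation gives every agent a value larger than $q$. No single good is worth more than $q$, so every agent receives exactly two goods, and the allocation uses $\Pi$ or $\Pi'$. But $\Pi$ has too few suitable pairs for the $k$ dissenters, and $\Pi'$ has too few for the $n-k\ge k$ majority agents.
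\end{proof}

\begin{figure}[ht]
\centering
{\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|*{14}{c|}}
\hline
 & $v_1$&$v_2$&$v_3$&$v_4$&$v_5$&$v_6$&$v_7$&$v_8$&$v_9$&$v_{10}$&$v_{11}$&$v_{12}$&$v_{13}$&$v_{14}$\\
\hline
4 majority agents &4&1&3&2&2&3&1&4&4&1&3&2&2&3\\
\hline
3 dissenters &3&4&1&3&2&2&3&1&4&4&1&3&2&2\\
\hline
\end{tabular}}
\caption{The instance of Theorem \ref{thm:example} for $n=7$ and $k=3$. All maximin shares are 5, and in every allocation some agent receives at most 4.}
\label{fig:example}
\end{figure}

For $k=2$ the construction gives the instance in Figure 3 of \cite{LT}. For $n=6$ and $k=3$ it gives the one in Figure 5. The number of goods cannot be reduced, as full shares can be guaranteed on every cycle with fewer than $2n$ goods \cite[Theorem 3.9]{LT}.

\begin{corollary}\label{cor:cycle}
Let $\mathcal C$ be the class of cycles. If $2\le k\le n/2$, then
\[
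\gamma_{\mathcal C}(n,k)=\frac{q}{q+1},\qquad\text{where } q=\left\lceil\frac n{k-1}\right\rceil .
\]
The best guarantee is the same if all dissenters are required to be of one type.
\end{corollary}

\begin{proof}
We have $q\ge3$ and $(q-1)(k-1)<n$, so both theorems apply.
\end{proof}

This settles the case of two types of sizes $n_1\ge n_2$. The best guarantee is 1 if $n_2\le1$ \cite[Proposition 2.1]{LT}, and otherwise it is given by Corollary \ref{cor:cycle} with $k=n_2$. In particular, the constant $3/4$ in \cite[Theorem 4.8]{LT} is best possible precisely when $n_2\ge n/3+1$. Also, Theorem \ref{thm:cycle} with $q=3$ shows that a $\frac34$-sufficient allocation exists whenever at least $(n-1)/2$ agents are of one type, however many other types there are.

\section{Few Dissenters on Other Graphs}\label{sec:graphs}

On a general graph, a single good may separate many small sets of goods from the rest. These sets cannot be passed from bundle to bundle as they were on a cycle. We control them by choosing an arrangement that is extremal in a suitable order.

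We begin with three lemmas, for which we fix an $(n,k)$-instance on a connected graph $G$ and a real $c$ with $0<c<1$. We let $r$ be the largest order of an arrangement, and we assume that $r<k$.

A \emph{layout} is an arrangement of order $r$ together with a sequence $D_0,\ldots,D_t$, $t\ge0$, of pairwise disjoint sets of goods, called \emph{blocks}. The block $D_0$ is the union of the reserved bundles, and its \emph{score} is $|D_0|$. Some later blocks have a distinguished good, their \emph{center}. Once $D_0,\ldots,D_{i-1}$ and their centers are known, we call a good \emph{$i$-exposed} if it lies outside $D_0\cup\dots\cup D_{i-1}$ and has a neighbor in this union that is not a center. For $i\ge1$, the block $D_i$ must be of one of three kinds.
\begin{itemize}
\item A \emph{double block} is an assigned bundle with at least two $i$-exposed goods. Its score is $(3,0,|D_i|)$.
\item A \emph{centered block} is an assigned bundle with exactly one $i$-exposed good $v$, which is its center. The components of $D_i-v$ are its \emph{branches}. Its score is $(2,-p,|D_i|)$, where $p\ge0$ is the number of branches.
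\item A \emph{remnant} is a non-empty bundle of free goods. Its score is $(1,0,|D_i|)$.
\end{itemize}
We compare scores lexicographically. We compare layouts lexicographically by their sequences of scores, with a proper prefix of a sequence counting as smaller than the sequence. There are finitely many layouts. We fix a largest one, $D_0,\ldots,D_t$, and a dissenter $j$ who is waiting in it, and we write $u$ for $u_j$.

\begin{lemma}\label{lem:absorb}
Let $1\le i\le t+1$. Consider any arrangement of order $r$ with which $D_0,\ldots,D_{i-1}$ forms a layout, the blocks being of the same kinds as before. Then no $i$-exposed good is free in this arrangement.
\end{lemma}

\begin{proof}
Suppose that $y$ is free and $i$-exposed. It has a neighbor $z$ that lies in some $D_h$, $h<i$, and is not a center. Add $y$ to $D_h$ and drop all later blocks from the sequence. If $h=0$, this means adding $y$ to the reserved bundle containing $z$. If $D_h$ is an assigned bundle, its holder keeps the enlarged bundle.

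We obtain a layout in which the scores of $D_0,\ldots,D_{h-1}$ are unchanged. The score of $D_h$ increases. This is clear if $h=0$ or if $D_h$ is a remnant or a double block. A centered block either becomes a double block, or keeps its center and grows without gaining a branch, since $y$ is adjacent to the branch containing $z$. This contradicts our choice of the layout.
\end{proof}

\begin{lemma}\label{lem:values}
The chosen layout has the following properties.
\begin{enumerate}
\item[(a)] If $1\le i\le t+1$ and some good is $i$-exposed, then $i\le t$ and $D_i$ is an assigned bundle.
\item[(b)] Every free good lies in a remnant. Every remnant is worth less than $c$ to $j$, and $u(D_0)<c(n-r)$.
\item[(c)] If $D_i$ is an assigned bundle and $y\in D_i$ is $i$-exposed, then every component of $D_i-y$ is worth less than $c$ to $j$.
\item[(d)] Every assigned bundle with at least two goods is worth less than $2c$ to $j$.
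\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:absorb}, an $i$-exposed good is not free. So it lies in an assigned bundle $S$ that is not among $D_1,\ldots,D_{i-1}$. Then $D_0,\ldots,D_{i-1},S$ is a layout whose last block is double or centered. The largest layout must therefore have a double or centered block in position $i$.

(b) A free good outside all blocks could be appended as a new remnant. The bounds follow from Lemma \ref{lem:basic}(ii), as there are $n-r\ge1$ reserved bundles.

(c) Otherwise, $j$ could take that component over. This would make $y$ free without affecting $D_0,\ldots,D_{i-1}$, contrary to Lemma \ref{lem:absorb}.

(d) Let $S$ be such a bundle. We distinguish three cases.

Suppose that $S=D_i$ is a double block with distinct $i$-exposed goods $x$ and $y$. For any good of $S$, a shortest path in $S$ from that good to $\{x,y\}$ contains only one of $x$ and $y$. Hence $S$ is the union of the component of $S-x$ containing $y$ and the component of $S-y$ containing $x$. By (c), $u(S)<2c$.

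Suppose that $S=D_i$ is a centered block. It has a branch $Q$, and $u(Q)<c$ by (c). If $u(S\setminus Q)\ge c$, then $j$ can take $S\setminus Q$ over. The sequence $D_0,\ldots,D_{i-1},S\setminus Q$ is then a larger layout, as its last block has the same center and fewer branches. So $u(S\setminus Q)<c$, and $u(S)<2c$.

Finally, suppose that $S$ is not a block. By removing a leaf from a spanning tree of $S$, we split $S$ into two non-empty bundles. If one of them is worth at least $c$ to $j$, she can take it over, and the other can be appended to the layout as a remnant. This is impossible, so again $u(S)<2c$.
\end{proof}

Let us cut the sequence $D_0,\ldots,D_t$ just before each remnant. We call the union of the blocks in each resulting stretch a \emph{segment}. Thus, a segment consists of a \emph{head}, which is $D_0$ or a remnant, followed by zero or more assigned bundles. Let $U$ be the union of the assigned bundles that are not blocks. By Lemma \ref{lem:values}(b), every good lies in exactly one segment or in $U$. We refer to the segments and to $U$ as \emph{regions}, and we order them as in the layout, with $U$ last.

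\begin{lemma}\label{lem:separate}
A good that is not a center has no neighbor in a later region.
\end{lemma}

\begin{proof}
The statement is vacuous for goods in $U$. Suppose that the good lies in a segment whose last block is $D_{i-1}$. A neighbor in a later region would be $i$-exposed. But either $i=t+1$ or $D_i$ is a remnant, and this contradicts Lemma \ref{lem:values}(a).
\end{proof}

We will reach a contradiction by counting the parts of $j$. Call a set $Y$ of centers \emph{separating} if no edge of $G-Y$ joins two different regions. By Lemma \ref{lem:separate}, the set of all centers is separating. Given a separating set $Y$ and a region $W$, let $b(W)$ be $|W\cap Y|$ plus the number of parts of $j$ contained in $W\setminus Y$. Each part is connected, so it either meets $Y$ or lies in $W\setminus Y$ for some region $W$. The parts are disjoint and each is worth 1. Therefore
\begin{equation}\label{eq:count}
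n\le\sum_W b(W),\qquad\text{and}\qquad b(W)\le|W\cap Y|+u(W\setminus Y)\ \text{ for every region } W.
\end{equation}

\begin{theorem}\label{thm:general}
Let $2\le k\le n$ and $k\le(n+5)/3$. Every $(n,k)$-instance on a connected graph has a $(1,c)$-sufficient allocation, where
\[
c=\frac{n-k+2}{n+k-1}.
\]
\end{theorem}

\begin{proof}
The assumptions on $k$ give $\frac12\le c<1$. By Lemma \ref{lem:basic}(i), it is enough to refute the assumption $r<k$. We use the notation above and let $Y$ be the set of all centers. Single goods are worth at most $1\le2c$. So, by Lemma \ref{lem:values}(d), every assigned bundle is worth at most $2c$ to $j$.

Let $W$ be a segment with head $D$ and $\rho\ge1$ assigned bundles. We claim that
\begin{equation}\label{eq:segment}
b(W)\le u(D)+(1+2c)\rho-1 .
\end{equation}
Each assigned bundle contributes at most $1+2c$ to $|W\cap Y|+u(W\setminus Y)$. So it suffices to show that the last block $D_i$ of $W$ need only be charged $2c$. If $D_i$ is a double block, this holds because it has no center.

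Suppose that $D_i$ is centered. A good in one of its branches is not $i$-exposed, so all its neighbors in earlier blocks are centers. By Lemma \ref{lem:separate}, it has no neighbor in a later region. Hence the branches are components of $G-Y$. By Lemma \ref{lem:values}(c), each is worth less than 1, and so no part of $j$ that avoids $Y$ meets a branch. We may therefore leave the branches out of the count and charge $D_i$ only $1\le2c$, for its center. This proves \eqref{eq:segment}.

If $r=0$, then no good is 1-exposed, by Lemma \ref{lem:values}(a). As $G$ is connected, $D_0$ then contains all goods, and $n=u(D_0)<cn$, which is impossible. So $r\ge1$, and there are goods outside $D_0$. One of them is 1-exposed, and hence the first segment contains an assigned bundle.

We now bound $b(W)$ for each region $W$, writing $\rho$ for the number of assigned bundles in it.
\begin{itemize}
\item For the first segment, \eqref{eq:segment} and Lemma \ref{lem:values}(b) give $b(W)<c(n-r)+(1+2c)\rho-1$.
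\item For any other segment, $b(W)\le(1+2c)\rho$. If $\rho\ge1$, this follows from \eqref{eq:segment}, since the head is worth less than 1. If $\rho=0$, then $W$ is a remnant and $b(W)=0$.
\item For $W=U$, we have $b(W)\le2c\rho$.
\end{itemize}
By \eqref{eq:count} and $r\le k-1$,
\[
n<c(n-r)+(1+2c)r-1\le cn+(1+c)(k-1)-1=c(n+k-1)+k-2=n,
\]
a contradiction.
\end{proof}

In this proof a centered block may be charged both for its center and for its branches. When the graph has no induced star with four edges, we can avoid deleting the centers that have several branches.

\begin{theorem}\label{thm:star}
Let $2\le k\le n/2$. Every $(n,k)$-instance on a connected graph with no induced $K_{1,4}$ has a $(1,c)$-sufficient allocation, where
\[
c=1-\frac{k-1}{n-k+1}.
\]
\end{theorem}

\begin{proof}
We have $0<c<1$, and we again suppose that $r<k$. Let $Y$ consist of the centers of those centered blocks that have at most one branch.

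We first show that $Y$ is separating. Suppose that a good $v\notin Y$ has a neighbor $y$ in a later region. By Lemma \ref{lem:separate}, $v$ is the center of some block $D_i$, and this block has at least two branches. Choose neighbors $a$ and $a'$ of $v$ in two different branches, and a neighbor $z$ of $v$ that lies in an earlier block and is not a center. The goods $a$ and $a'$ are not adjacent. Neither is adjacent to $z$, because $v$ is the only $i$-exposed good of $D_i$. By Lemma \ref{lem:separate}, none of $a$, $a'$ and $z$ is adjacent to $y$. So $v,a,a',z,y$ induce $K_{1,4}$, a contradiction.

Every assigned bundle $S$ satisfies $|S\cap Y|+u(S\setminus Y)\le2$. Indeed, if $S$ meets $Y$, then $S\setminus Y$ is empty or a single branch, and Lemma \ref{lem:values}(c) applies. Otherwise, $S$ is a single good or Lemma \ref{lem:values}(d) applies.

Let $W$ be a region with $\rho$ assigned bundles. If $W$ is the first segment, then $b(W)<c(n-r)+2\rho$. If $W$ is another segment, then $b(W)<c+2\rho$, and so $b(W)\le2\rho$, since $b(W)$ is an integer. If $W=U$, then also $b(W)\le2\rho$. By \eqref{eq:count},
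\[
n<c(n-r)+2r\le c(n-k+1)+2(k-1)=n,
\]
a contradiction.
\end{proof}

Combining these two theorems with the examples of Section \ref{sec:cycle}, we obtain the following bounds on the loss.

\begin{corollary}\label{cor:general}
Let $\mathcal A$ be the class of all connected graphs, and let $\mathcal S$ be the class of those with no induced $K_{1,4}$. Let $2\le k\le n/2$. Then
\[
\frac{k-1}{n+2k-3}\le1-\gamma_{\mathcal S}(n,k)\le\frac{k-1}{n-k+1}.
\]
If, in addition, $k\le(n+5)/3$, then
\[
\frac{k-1}{n+2k-3}\le1-\gamma_{\mathcal A}(n,k)\le\frac{2k-3}{n+k-1}.
\]
In particular, $\gamma_{\mathcal A}(n,2)=n/(n+1)$ for every $n\ge4$.
\end{corollary}

\begin{proof}
Both classes contain all cycles, and $\lceil n/(k-1)\rceil+1\le(n+2k-3)/(k-1)$. So the lower bounds on the loss follow from Theorem \ref{thm:example}. The upper bounds follow from Theorems \ref{thm:star} and \ref{thm:general}. For $k=2$, both bounds for $\mathcal A$ equal $1/(n+1)$.
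\end{proof}

\section{Conclusions}

We studied how far the existence of maximin share allocations for identical agents survives when $k$ of the $n$ agents dissent. On cycles, for $2\le k\le n/2$, the loss is exactly $1/(\lceil n/(k-1)\rceil+1)$. The examples that force it are worst possible over all connected graphs when $k=2$ and $n\ge4$. They are asymptotically worst possible over graphs with no induced $K_{1,4}$ as $k/n\to0$. Our positive results use the majority agents only through the split $A_1,\ldots,A_n$. So they remain true if these agents differ but have a common mms-split into non-empty bundles.

We did not determine the loss over all connected graphs for $k\ge3$. As $k/n\to0$, Corollary \ref{cor:general} places it between $(1-o(1))(k-1)/n$ and $(2k-3)/n$. We conjecture that the lower value is the correct one. The difficulty is visible in the proof of Theorem \ref{thm:general}: it comes from centered blocks that have several valuable branches and whose centers also have neighbors in later regions. Finally, the proofs in Section \ref{sec:graphs} establish existence only. We do not know whether those allocations can be found in polynomial time when the agents' mms-splits are given.

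\end{document}
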